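# Rate-optimal variable selection for generalized linear models with block-missing Gaussian copula covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

When several data sources are merged, there may be no subject on whom all of them are recorded. Conditional-mean imputation can then be inconsistent in a nonlinear generalized linear model. We propose a polynomial-time alternative that uses the variables only in pairs. We assume that blocks are missing completely at random, that the coefficient vector has bounded norm, and that the covariates follow a Gaussian copula with a well-conditioned correlation matrix. The marginals are unknown, nondegenerate and sub-Gaussian, and may be continuous, discrete or mixed. Logistic and Poisson regression are covered. Suppose that $s$ of the $p$ covariates are relevant and that every pair of covariates is observed on at least $N$ subjects. If $N\gtrsim s\log p$, the estimation error is of order $\sqrt{s\log p/N}$. If $N\gtrsim s^2\log p$, all signs are recovered once the nonzero coefficients exceed a multiple of $\sqrt{\log p/N}$. Neither result needs complete cases, an irrepresentable condition or a sparse precision matrix. A faster rate is available when the latent precision matrix is sufficiently sparse. For large modalities, lower bounds show that the two orders above are optimal.

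**KEYWORDS**

block-wise missingness, Gaussian copula, hard thresholding, minimax rate, sign consistency

## 1 | INTRODUCTION

Biomedical studies often combine imaging, laboratory and genetic measurements, and each of these modalities is usually collected on only part of the cohort. In the Alzheimer's Disease Neuroimaging Initiative, for example, many participants with brain images have no cerebrospinal fluid assay. The response in such studies is often a diagnosis or a count. The covariates include skewed concentrations, ordinal scores and genotypes. Variable selection must therefore handle a nonlinear model, a non-Gaussian design and few or no complete records.

The linear model is well understood, because its loss depends on the data only through pairwise moments. Loh and Wainwright (2012), Wang et al. (2019) and Yu et al. (2020) exploited this fact, and Xue and Qu (2021) combined several block-wise imputations. Long et al. (2026) developed decentralized estimation and inference without complete cases. Risebrow and Berrett (2026) determined the minimax estimation rate under block-wise missingness. For modalities of comparable size, it is $\sqrt{s\log p/N_{\min}}$, where $N_{\min}$ is the smallest pairwise sample size.

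In a nonlinear generalized linear model (GLM), the loss involves the joint law of all relevant covariates. Likelihood methods specify this law parametrically (Jiang et al., 2020; Cherifi et al., 2026). Verchand and Montanari (2024) analyzed imputation in ridge-penalized logistic regression. Ray Choudhury et al. (2026) obtained minimax results for logistic regression with an arbitrary bounded design and no sparsity. Their coordinates are deleted independently, so complete records have positive probability. Gaussian copulas are a standard model for mixed data (Fan et al., 2017). They have been used for imputation (Zhao & Udell, 2020) and for regression that is linear on the latent scale (Cai & Zhang, 2018), which differs from a GLM in the recorded covariates.

The closest work is He, Feng and Song (2023), hereafter HFS. They estimate a sparse precision matrix, impute conditional means and fit a Lasso. Their Theorem 2 asserts sign consistency and the rate $\sqrt{s\log p/n}$, where $n$ is the total sample size. It rests on high-level conditions on the imputed design, including an irrepresentable condition and a bound on the imputation bias. Section 2.2 shows that the latter fails even for logistic regression with independent normal covariates.

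This study makes three contributions. First, we prove both conclusions of that theorem, for a new estimator, from explicit conditions on the data-generating law. The conditions describe a well-conditioned Gaussian copula with sub-Gaussian marginals, a coefficient vector of bounded norm, and blocks missing completely at random. They require no irrepresentability, precision sparsity or bias assumption. The estimator attains the linear-model rate $\sqrt{s\log p/N_{\min}}$ when $N_{\min}\gtrsim s\log p$. To our knowledge, this is the first such guarantee for nonlinear GLMs with unknown, possibly discrete, marginals and no complete cases. Second, when $N_{\min}\gtrsim s^2\log p$, signs are recovered at signal strength $\sqrt{\log p/N_{\min}}$. This is smaller by a factor $\sqrt s$ than what the estimation bound alone would give. Third, we quantify the benefit of a sparse precision matrix and prove lower bounds. For large modalities, they match the upper bounds when the latent graph is unrestricted or has bounded degree.

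Section 2 motivates and describes the method. Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

## 2 | MOTIVATION AND METHODOLOGY

For a matrix, $\|\cdot\|_2$, $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ denote the spectral, maximum column sum, Frobenius and entrywise maximum norms, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. Index sets in subscripts select subvectors and submatrices. The standard normal distribution function is $\Phi$.

### 2.1 | Background and problem setup

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(x,y)\in\mathbb R^p\times\mathbb R$, with $p\ge2$. Put $\bar x=(1,(x-\mathbb Ex)^\top)^\top$, indexed by $0,\dots,p$. We assume

$$\mathbb E(y\mid x)=\mu(\bar x^\top\theta^*),\qquad \theta^*=(\alpha^*,\beta^{*\top})^\top, \tag{1}$$

where $\mu$ is known and $\beta^*$ has at most $s\ge1$ nonzero entries. A canonical GLM with cumulant function $b$ has $\mu=b'$.

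The response is always recorded, and $O_{ij}$ indicates whether $x_{ij}$ is recorded. Subjects with the same pattern form a group. Covariates that are always recorded or missing together form a modality. Define

$$n_{\min}=\min_j\sum_iO_{ij},\quad N_{\min}=\min_{j,l}\sum_iO_{ij}O_{il},\quad \delta_1=\sqrt{\frac{\log p}{n_{\min}}},\quad \delta_2=\sqrt{\frac{\log p}{N_{\min}}}.$$

Thus $\delta_1\le\delta_2$. The covariates follow the Gaussian copula model

$$x_j=f_j(z_j),\qquad z\sim\mathcal N(0,\Sigma), \tag{2}$$

with an unknown correlation matrix $\Sigma$ and unknown nondecreasing functions $f_j$. Write $\Theta=\Sigma^{-1}$. Affine $f_j$ give Gaussian designs, and step functions give binary or ordinal covariates.

### 2.2 | Limits of regression imputation and least squares

Take $x\sim\mathcal N(0,I_3)$, $\alpha^*=0$, $\beta^*=(1,1,1)^\top$, and three equal groups, each missing a different covariate. Exact conditional-mean imputation inserts zeros, giving a vector $\tilde x$. By Stein's identity, each coordinate of the average score $\mathbb E[\tilde x\{y-\mu(\tilde x^\top\beta^*)\}]$ equals

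$$\tfrac23\{\mathbb E\mu'(\sqrt3Z)-\mathbb E\mu'(\sqrt2Z)\},\qquad Z\sim\mathcal N(0,1).$$

This is negative for the logistic function, because $\mu'(t)$ decreases strictly in $|t|$. The imputed Lasso with a vanishing penalty is therefore inconsistent. By the mean value theorem, the second part of Condition 7 of HFS would force this bias to vanish, so that condition fails. The same holds for $\mu(t)=t+e^t/(1+e^t)$, whose derivative is bounded away from zero and infinity.

For a Gaussian design, one could instead use the proportionality of the least squares coefficient to $\beta^*$ (Li & Duan, 1989). This fails under (2). Let $x_1=z_1$ and $x_2=\mathbf 1\{z_2>0\}$, with latent correlation $r\in(0,1)$, and let $\mathbb E(y\mid x)=e^{x_1}$. The least squares coefficient of the irrelevant covariate $x_2$ has the sign of $\Phi(r)-1/2-r/\sqrt{2\pi}$, which is negative.

We work with the population score

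$$g(\theta)=\mathbb E\{\bar x\,\mu(\bar x^\top\theta)\}-\gamma,\qquad \gamma_0=\mathbb Ey,\quad \gamma_j=\operatorname{Cov}(x_j,y). \tag{3}$$

It vanishes at $\theta^*$. Each $\gamma_j$ involves one covariate, and the first term involves only the law of $x$. This separation is the expected log-likelihood idea of Ramirez and Paninski (2014). Under (2), the law of $x$ can be learned from pairs.

### 2.3 | Estimate of the covariate law

Let $K$ be the constant in the conditions of Section 3. Let $\hat F_j$ be the empirical distribution function of the recorded values of $x_j$. Define $\hat f_j(t)$ as $\hat F_j^{-1}(\Phi(t))$ clipped to $[-K(1+|t|),K(1+|t|)]$.

We estimate $\Sigma$ by tetrachoric correlations. Put half of each group, rounded down, in a pilot sample and the rest in a main sample. Choose $t_j$ to maximize $F(t)\{1-F(t)\}$, where $F$ is the pilot empirical distribution function of $x_j$. In the main sample, let $\hat\pi_j$ be the available-case mean of $\mathbf 1\{x_j>t_j\}$. Let $\hat C_{jl}$ be the empirical covariance of indicators $j$ and $l$ over the subjects having both. With $\phi_2(\cdot,\cdot;u)$ the standard bivariate normal density of correlation $u$, put

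$$\Gamma(\pi,\pi',r)=\int_0^r\phi_2\{\Phi^{-1}(\pi),\Phi^{-1}(\pi');u\}\,du.$$

This is the covariance of two such indicators with means $\pi,\pi'$ and latent correlation $r$. Set $\tilde\Sigma_{jj}=1$, and for $j\ne l$ solve $\Gamma(\hat\pi_j,\hat\pi_l,\tilde\Sigma_{jl})=\hat C_{jl}$. The method has two versions.

**Version U (unrestricted).** Take $\hat\Sigma=\tilde\Sigma$. This matrix may be indefinite, but only small principal submatrices will be used.

**Version G (sparse graph).** As in Cai et al. (2011), let column $j$ of $\tilde\Theta$ minimize $\|w\|_1$ subject to $\|\tilde\Sigma w-e_j\|_\infty\le\lambda_\Theta$, where $\lambda_\Theta$ is a large constant times $\delta_2$. As in Yuan (2010) and HFS, let $\hat\Theta$ be a symmetric matrix nearest to $\tilde\Theta$ in $\|\cdot\|_1$. Rescale $\hat\Theta^{-1}$ to unit diagonal to obtain $\hat\Sigma$.

### 2.4 | Sparse estimate of $\beta$

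Let $y^\flat$ be $y$ clipped to $[-1/\delta_1,1/\delta_1]$. Let $\hat\gamma_0$ be its sample mean, and let $\hat\gamma_j$ be the available-case empirical covariance of $x_j$ and $y^\flat$. Define

$$\hat g_j(\theta)=\hat{\mathbb E}\{\bar x_j\,\mu(\bar x^\top\theta)\}-\hat\gamma_j,\qquad j=0,\dots,p. \tag{4}$$

Under $\hat{\mathbb E}$, $\bar x_0=1$ and $\bar x_l$ is $\hat f_l(z_l)$ minus its mean. The latent coordinates indexed by $j$ and the support of $\theta$ are centered normal, with covariance given by the corresponding submatrix of $\hat\Sigma$.

We combine (4) with iterative hard thresholding (Blumensath & Davies, 2009). The threshold first decreases and is then held fixed, as in Ndaoud (2020).

**Algorithm 1.** Variable selection from pairwise overlaps

Input: the recorded data, a threshold $\lambda$, and constants $\tau>0$, $q_1\in(0,1)$ and $C_2$.

1. Compute $\hat f_1,\dots,\hat f_p$, $\hat\Sigma$ and $\hat\gamma$, and set $\theta^0=0$.
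2. For $t=0,\dots,\lceil C_2\log n\rceil$:
   - compute $u^t=\theta^t-\tau\hat g(\theta^t)$, evaluating each entry of $\hat g$ to within $1/n$;
   - obtain $w^t$ by setting to zero each $u^t_j$, $j\ge1$, with $|u_j^t|\le\lambda_t:=\max(\lambda,Kq_1^t)$;
   - let $\theta^{t+1}$ be the projection of $w^t$ on $\{\|\theta\|_2\le2K\}$.

Output: the last iterate $\hat\theta=(\hat\alpha,\hat\beta^\top)^\top$, or zero if some step is undefined.

Each integral in (4) is evaluated by a median of means of $O\{n^2\log(pn)\}$ fresh simulated draws. The remaining operations are sorting, scalar root finding, linear algebra and linear programming. The running time is therefore polynomial.

## 3 | THEORETICAL RESULTS

Fix $K\ge2$. Constants $c,C,C_0,\dots$ depend only on $K$ and $\mu$ unless stated otherwise.

**Condition 1.** (Design) Model (2) holds, the eigenvalues of $\Sigma$ lie in $[1/K,K]$, $|f_j(t)|\le K(1+|t|)$, and $\operatorname{Var}(x_j)\ge1/K$.

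The growth bound says that the marginals are sub-Gaussian. No continuity or strict monotonicity of $f_j$ is required.

**Condition 2.** (Response) Model (1) holds with $\|\theta^*\|_2\le K$ and $\mathbb Ey^4\le K$. The function $\mu$ is four times continuously differentiable, $\mu'>0$, and $|\mu^{(r)}(t)|\le Ke^{K|t|}$ for $0\le r\le4$.

Condition 2 covers linear, logistic, probit and Poisson regression. HFS take $b''$ to be bounded away from zero and infinity, which excludes logistic and Poisson regression with an unbounded linear predictor.

**Condition 3.** (Missingness) The array $(O_{ij})$ is fixed, and every group has at least two subjects.

Patterns that are independent of the data are covered by conditioning. The number of groups is unrestricted, and none of them need be complete.

**Condition 4.** (Sparse graph; Version G only) Each column of $\Theta$ has at most $k$ nonzero entries.

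For Gaussian covariates, this is the sparsity assumption of HFS.

**Theorem 1.** *(Estimation loss for the latent correlation) Under Conditions 1 and 3, each of the following holds with probability at least $1-1/p$.*

*(a) If $m\ge1$ and $m\delta_2^2\le c$, then $\max_{|T|\le m}\|(\tilde\Sigma-\Sigma)_{TT}\|_2\le C\sqrt m\,\delta_2$.*

*(b) If Condition 4 holds and $k\delta_2\le c$, then Version G satisfies $\|\hat\Theta-\Theta\|_2+\|\hat\Sigma-\Sigma\|_2\le Ck\delta_2$.*

These are the familiar rates for complete Gaussian data. Barber and Kolar (2018) proved a bound of type (a) for complete continuous data. Theorem 1 of HFS has $k^3$ where (b) has $k$.

The main result uses an estimation scale $\varepsilon$ and a selection scale $\rho$.

| Version | $\varepsilon$ | $\rho$ |
|---|---|---|
| U | $\sqrt s\,\delta_2$ | $\delta_2$ |
| G | $\sqrt s\,\delta_1+k\delta_2$ | $\delta_1+k\delta_2$ |

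**Theorem 2.** *(Sign consistency and oracle inequality for $\hat\beta$) Assume Conditions 1–3, and also Condition 4 for Version G. The constants in Algorithm 1 can be chosen, depending only on $K$ and $\mu$, so that if $\varepsilon\le c$, the following hold with probability at least $1-1/p$.*

*(a) (Sign consistency) If $\varepsilon^2\le c\rho$, $\lambda\ge C_0\rho$, and every nonzero $|\beta_j^*|$ is at least $C_1\lambda$, then*

$$\operatorname{sgn}(\hat\beta)=\operatorname{sgn}(\beta^*),\qquad \|\hat\theta-\theta^*\|_\infty\le C\rho,\qquad\|\hat\theta-\theta^*\|_2\le C\varepsilon.$$

*(b) (Estimation loss) If $\lambda\ge C_0\varepsilon/\sqrt s$, then, with no condition on signal strength,*

$$\|\hat\beta\|_0\le Cs,\qquad\|\hat\theta-\theta^*\|_2\le C\sqrt s\,\lambda.$$

*In particular, $\lambda=C_0\varepsilon/\sqrt s$ gives an error of order $\varepsilon$.*

For Version U, the choice $\lambda=C_0\delta_2$ serves both parts and does not use $s$. Part (b) needs $N_{\min}\gtrsim s\log p$, and part (a) needs $N_{\min}\gtrsim s^2\log p$. When $N_{\min}\asymp n$, the rate is the $\sqrt{s\log p/n}$ of HFS, with no sparsity of $\Theta$.

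For Version G, the tuning uses $k$, and in part (b) also $s$. The overlap requirement is only $N_{\min}\gtrsim k^2\log p$. In addition, part (b) needs $n_{\min}\gtrsim s\log p$, and $n_{\min}\gtrsim s^2\log p$ suffices for part (a). The rate of HFS is attained when $n_{\min}\asymp n$ and $N_{\min}\gtrsim k^2n/s$.

For the lower bounds, fix a canonical family with density proportional to $\exp\{y\eta-b(\eta)\}$ with respect to a fixed measure, where $\mu=b'$ satisfies Condition 2. Let $\mathcal P(s,k)$ contain the laws with this response family that satisfy Conditions 1, 2 and 4. The choice $k=p$ leaves $\Theta$ unrestricted.

**Theorem 3.** *(Lower bounds) Fix $a>0$, and let $K$ and $p$ be sufficiently large. Let $s,k\ge2$. Take any fixed pattern with at least two modalities, each of size at least $sp^a$, such that $\varepsilon_0:=\sqrt s\,\delta_1+\sqrt{\min(s,k)}\,\delta_2\le1$. For some $c>0$ that may also depend on $a$, every estimator $\check\beta$ satisfies*

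*(a) $\displaystyle\sup_{\mathcal P(s,k)}\Pr(\|\check\beta-\beta^*\|_2\ge c\varepsilon_0)\ge1/2$;*

*(b) $\sup\Pr\{\operatorname{sgn}(\check\beta)\ne\operatorname{sgn}(\beta^*)\}\ge1/2$, where the supremum is over the laws in $\mathcal P(2,2)$ whose nonzero $|\beta_j^*|$ are all at least $c\delta_2$.*

Within the sample size ranges of Theorem 2, both scales are therefore optimal for Version U, and for Version G with bounded $k$. Part (a) also shows that no method attains $\sqrt{s\log p/n}$ uniformly when $N_{\min}=o(n/s)$. The proof uses only Gaussian designs, so unknown marginals do not change the order of either scale.

## 4 | CONCLUSION

Under a Gaussian copula, pairwise overlaps suffice for rate-optimal estimation and sign recovery in a sparse GLM. The method integrates the score against an estimated covariate law. The main technical step is to show that this integral is stable in high dimension, even when the marginal transformations are discontinuous.

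Several limitations remain. The copula is a substantive assumption, and our conditions are not nested with the high-level conditions of HFS. Missingness that depends on the data is not covered. We do not know whether the $s^2\log p$ requirement for sign recovery can be reduced. For growing $k$, the overlap term has a factor $k$ in the upper bound and $\sqrt{\min(s,k)}$ in the lower bound. Finally, the tuning constants depend on $K$, and we have not studied their data-driven choice or the numerical performance of the method.

## APPENDIX: PROOFS

"With high probability" means with failure probability at most $p^{-A}$, where $A$ can be any prescribed constant at the cost of changing the other constants. We may thus intersect polynomially many such events. We often pass from moments to probabilities by $\Pr(|X|>e\|X\|_{L_r})\le e^{-r}$.

Call a correlation matrix *regular* if its eigenvalues lie in $[1/K,K]$. Call a function $h$ *admissible* if it is centered under $\mathcal N(0,1)$ and $|h(t)|\le K(1+|t|)$. Lemmas 1, 5 and 6 hold for every $K\ge2$, and we apply them with $K$ enlarged by a constant amount when needed. Put

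$$\kappa=1/(16K),\qquad\varpi(t)=\exp\{-(1/4+\kappa)t^2\}.$$

For regular $\Sigma$, we use the decomposition

$$z=V+\sigma W,\qquad \sigma^2=1/(2K),\quad V\sim\mathcal N(0,\Sigma-\sigma^2I),\quad W\sim\mathcal N(0,I), \tag{A1}$$

with $V$ and $W$ independent. The Euclidean norm in dimension at most three is written $|\cdot|$.

### A.1 | Gaussian inequalities

**Lemma 1.** *Let $z\sim\mathcal N(0,\Sigma)$ with $\Sigma$ regular.*

*(a) For centered square-integrable $h_j$, $\operatorname{Var}\{\sum_jh_j(z_j)\}$ lies between $1/K$ and $K$ times $\sum_j\mathbb Eh_j(z_j)^2$.*

*(b) For admissible $h_j$, the sum $\sum_jv_jh_j(z_j)$ has sub-Gaussian norm at most $C\|v\|_2$.*

*(c) Let the $h_j$ be admissible, let $u_j\in\mathbb R^3$ satisfy $\sum_j|u_j|^2\le K$, and let $I$ contain one or two indices. For every $B>0$ and Borel $\chi\ge0$,*

$$\mathbb E\Big[\chi(z_I)\exp\Big\{B|z_I|+B\Big|\sum_ju_jh_j(z_j)\Big|\Big\}\Big]\le C_B\int\chi(t)\prod_{j\in I}\varpi(t_j)\,dt.$$

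*Proof.* Part (a) is known (Guo & Zhang, 2022). If $c_r$ collects the $r$th normalized Hermite coefficients of the $h_j$, the variance is $\sum_{r\ge1}c_r^\top\Sigma^{\circ r}c_r$. Every Hadamard power $\Sigma^{\circ r}$ is regular by the Schur product theorem.

For (b), Theorem 1 of Chen et al. (2015) gives $\mathbb E\prod_jG_j(z_j)\le\prod_j\{\mathbb EG_j(z_j)^K\}^{1/K}$ for $G_j\ge0$ whenever $\Sigma\preceq KI$. Take $G_j=\exp(v_jh_j)$ and use that each $h_j(z_j)$ is centered and sub-Gaussian.

For (c), absorb the summands with $j\in I$ into a factor $Ce^{C|z_I|}$. The remaining exponential factor $G$ depends only on $z_{I^c}$, and by (b) it has bounded moments of every fixed order. Let $d(t)$ be the density of $z_I$. The conditional density $d(t\mid z_{I^c})$ is bounded by a constant, because the conditional covariance has eigenvalues at least $1/K$. Hölder's inequality therefore gives

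$$\mathbb E\{G\,d(t\mid z_{I^c})\}\le C_\eta\, d(t)^{1-\eta}\qquad(0<\eta<1).$$

The eigenvalues of $\Sigma_{II}$ are at most $2-1/K$, so $d(t)\le C\exp\{-(1/4+2\kappa)|t|^2\}$. A small $\eta$ leaves enough room to absorb $e^{C|t|}$. ∎

### A.2 | The estimated inputs

In this subsection $\delta_2\le c$.

**Lemma 2.** *For any fixed $\kappa\in(0,1/4)$, with high probability $\max_j\int|\hat f_j-f_j|\varpi\le C\delta_1$. The same holds after centering both functions.*

*Proof.* Drop the index $j$ and take $f$ right-continuous. Let $G(u)$ be the fraction of the latent values below $u$, among subjects on whom the covariate is recorded. Let $\zeta(t)$ be their empirical quantile at level $\Phi(t)$. Before clipping, $\hat f=f\circ\zeta$, and clipping cannot increase the error. Also, $\zeta(t)\ge u$ exactly when $\Phi(t)>G(u)$.

Put $P(t)=\Phi(-|t|)$ and define $t_*>0$ by $P(t_*)=\delta_1^2$. For $r$ a constant multiple of $\log p$, Bernstein's inequality gives

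$$\|G(u)-\Phi(u)\|_{L_r}\le C\{\delta_1P(u)^{1/2}+\delta_1^2\}\le C\delta_1P(u)^{1/2},\qquad|u|\le t_*. \tag{A2}$$

First consider the set of $t$ with $|t|>t_*$ or $|\zeta(t)|>t_*$. By (A2) at $\pm t_*$, with high probability $P(t)\le C\delta_1^2$ throughout this set. Since

$$|\hat f(t)-f(t)|\varpi(t)\le2K(1+|t|)\varpi(t)\le CP(t)^{1/2}e^{-\kappa t^2/2},$$

the set contributes at most $C\delta_1$.

For all other $t$, $|f(\zeta(t))-f(t)|$ is the $df$-measure of the points $u\in[-t_*,t_*]$ that separate $t$ from $\zeta(t)$. Such a point has $\Phi(t)$ between $G(u)$ and $\Phi(u)$. Put $\nu=1/2-2\kappa$. The substitution $a=\Phi(t)$ gives $\varpi(t)\,dt\le C\{a^{-\nu}+(1-a)^{-\nu}\}\,da$. Using Fubini's theorem and $|a^{1-\nu}-b^{1-\nu}|\le|a-b|b^{-\nu}$, the contribution is at most

$$C\int_{[-t_*,t_*]}|G(u)-\Phi(u)|\,P(u)^{-\nu}\,df(u).$$

By Minkowski's inequality and (A2), its $L_r$ norm is at most $C\delta_1\int P^{2\kappa}\,df$. The integral is bounded because $f$ grows at most linearly. Finally, the difference of the two Gaussian means is at most $\int|\hat f-f|\varpi$. ∎

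**Lemma 3.** *Condition on the pilot sample, which lies with high probability in a set on which the following holds. There is a symmetric random matrix $L$ such that, for every fixed matrix $M$ and $r\ge2$,*

$$\|\langle L,M\rangle\|_{L_r}\le C\big(\sqrt{r/N_{\min}}+r/N_{\min}\big)\|M\|_F. \tag{A3}$$

*With high probability, $\|\tilde\Sigma-\Sigma-L\|_{\max}\le C\delta_2^2$ and $\|\tilde\Sigma-\Sigma\|_{\max}\le C\delta_2$.*

*Proof. Thresholds.* Let $F_j$ be the distribution function of $x_j$, and let $x_j'$ be an independent copy. The variance and fourth moment bounds imply $\mathbb E|x_j-x_j'|\ge c$ by Hölder's inequality. The sub-Gaussian tails give

$$\mathbb E|x_j-x_j'|=2\int F_j(1-F_j)\le C\sup_t[F_j(t)\{1-F_j(t)\}]^{1/2}.$$

The pilot sample contains at least $n_{\min}/3$ values of $x_j$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with high probability all $\pi_j=1-F_j(t_j)$ lie in $[c,1-c]$. Fix such a pilot sample and put $U_j=\mathbf 1\{x_j>t_j\}-\pi_j$. Almost surely, $U_j$ is the centered indicator that $z_j$ lies in a half-line.

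*Quadratic forms.* We claim that, for symmetric $A$ with zero diagonal,

$$\|U^\top AU-\mathbb EU^\top AU\|_{L_r}\le Cr\|A\|_F. \tag{A4}$$

Use (A1) and write $U=Q+R$ with $Q=\mathbb E(U\mid V)$. Each $Q_j$ is a $C$-Lipschitz function of $V_j$. Given $V$, the $R_j$ are independent, centered and bounded. The Hanson–Wright inequality (Rudelson & Vershynin, 2013) gives $\|R^\top AR\|_{L_r}\le Cr\|A\|_F$.

Next, both $Q^\top AR$ and $Q^\top AQ-\mathbb EQ^\top AQ$ have $L_r$ norm at most $C\sqrt r\,\big\|\|AQ\|_2\big\|_{L_r}$. For the first, use Hoeffding's inequality given $V$. For the second, use the Gaussian inequality $\|G-\mathbb EG\|_{L_r}\le C\sqrt r\,\big\|\|\nabla G\|_2\big\|_{L_r}$ (Pisier, 1986) and $\operatorname{Cov}(V)\preceq KI$. Lemma 1(b) and Jensen's inequality, applied to each row of $A$, give $\big\|\|AQ\|_2\big\|_{L_r}\le C\sqrt r\|A\|_F$. This proves (A4).

*Linearization.* Let $n_j',N_{jl}'\ge N_{\min}/2$ be the counts in the main sample, and let $C_{jl}=\mathbb EU_jU_l$. With high probability, all available-case averages of $U_j$ and $U_jU_l-C_{jl}$, over single or paired records, are $O(\delta_2)$. The points $(\pi_j,\pi_l,\Sigma_{jl})$ lie in a fixed compact subset of $(0,1)^2\times(-1,1)$, on which $\Gamma$ is smooth and $\partial_r\Gamma\ge c$. The implicit function theorem gives $\tilde\Sigma_{jl}-\Sigma_{jl}=L_{jl}+O(\delta_2^2)$ uniformly, where $L_{jj}=0$ and

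$$L_{jl}=\frac{a_{jl}}{N'_{jl}}\sum_{i\ \rm main}O_{ij}O_{il}(U_{ij}U_{il}-C_{jl})+b_{jl}(\hat\pi_j-\pi_j)+b_{lj}(\hat\pi_l-\pi_l).$$

Here $a_{jl}=1/\partial_r\Gamma$ is bounded. Also $b_{jl}=-\partial_\pi\Gamma/\partial_r\Gamma$ satisfies $|b_{jl}|\le C|\Sigma_{jl}|$, because $\partial_\pi\Gamma$ vanishes at $r=0$. Both maximum norm bounds follow.

For (A3), take $M$ symmetric with zero diagonal, without loss of generality. Subject $i$ contributes a centered quadratic form in $U_i$ with entries $M_{jl}a_{jl}O_{ij}O_{il}/N_{jl}'$. It also contributes a linear form with coefficients $2O_{ij}\sum_lM_{jl}b_{jl}/n_j'$. Since $\sum_l\Sigma_{jl}^2\le K^2$, we have $\sum_j(\sum_lM_{jl}b_{jl})^2\le C\|M\|_F^2$. By (A4) and Lemma 1(b), these independent contributions have sub-exponential norms $\omega_i$ satisfying

$$\max_i\omega_i\le C\|M\|_F/N_{\min},\qquad\sum_i\omega_i^2\le C\|M\|_F^2/N_{\min}.$$

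Bernstein's inequality gives (A3). ∎

**Lemma 4.** *For a fixed unit vector $v$ with $\|v\|_0\delta_1^2\le1$, with high probability $|v^\top(\hat\gamma-\gamma)|\le C\delta_1$.*

*Proof.* Since $|y-y^\flat|\le\delta_1y^2$, replacing $y$ by $y^\flat$ changes $v^\top\gamma$ by at most $C\delta_1$. Put $y^\circ=y^\flat-\mathbb Ey^\flat$. By Bernstein's inequality, the available-case means of $y^\circ$ and of $\bar x_j$, $j\ge1$, are $O(\delta_1)$ with high probability. Replacing empirical centering by population centering therefore costs at most $C\|v\|_1\delta_1^2\le C\delta_1$.

It remains to bound the deviation from its mean of $\sum_iG_i$, where $G_i=y_i^\circ\,\bar x_i^\top v^{(i)}$. Here $v_j^{(i)}=v_jO_{ij}/\sum_{i'}O_{i'j}$, with $O_{i0}=1$. We have $\|v^{(i)}\|_2\le1/n_{\min}$ and $\sum_i\|v^{(i)}\|_2^2\le1/n_{\min}$. Using $|y^\circ|\le2/\delta_1$, the fourth moment bound and Lemma 1(b), for integers $r\ge2$,

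$$\sum_i\mathbb E|G_i|^r\le r!\,\frac{C}{n_{\min}}\Big(\frac{C}{\delta_1n_{\min}}\Big)^{r-2}.$$

Bernstein's inequality bounds the deviation by $C\{\delta_1+\log p/(\delta_1n_{\min})\}=2C\delta_1$. ∎

### A.3 | Proof of Theorem 1

(a) Take a $1/4$-net of the unit sphere on each support of size $\min(m,p)$. There are at most $(9p)^m$ points in all. Apply (A3) with $M=vv^\top$ and $r$ a large multiple of $m\log p$. With high probability, $\max_{|T|\le m}\|L_{TT}\|_2\le C\sqrt m\,\delta_2$. The remainder in Lemma 3 contributes at most $Cm\delta_2^2\le C\sqrt m\,\delta_2$.

(b) Let $\Theta_j$ be column $j$ of $\Theta$. Applying (A3) to $M=e_l\Theta_j^\top$ gives, with high probability,

$$\max_j\|(\tilde\Sigma-\Sigma)\Theta_j\|_\infty\le C(\delta_2+\sqrt k\,\delta_2^2)\le\lambda_\Theta.$$

Thus $\Theta_j$ is feasible, and $d=\tilde\Theta_j-\Theta_j$ satisfies $\|d\|_1\le2\sqrt k\|d\|_2$. For small $k\delta_2$,

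$$\|d\|_2^2/(2K)\le d^\top\Sigma d-C\delta_2\|d\|_1^2\le d^\top\tilde\Sigma d\le2\lambda_\Theta\|d\|_1.$$

Hence $\|d\|_1\le Ck\delta_2$. By symmetry and the definition of $\hat\Theta$,

$$\|\hat\Theta-\Theta\|_2\le\|\hat\Theta-\Theta\|_1\le2\|\tilde\Theta-\Theta\|_1\le Ck\delta_2.$$

Inversion and rescaling to unit diagonal are Lipschitz in spectral norm near $\Theta$ and $\Sigma$, respectively. Both parts in fact hold with high probability. ∎

### A.4 | Stability of copula integrals

Let $T$ be a finite index set, and let $u_j\in\mathbb R^3$, $j\in T$, satisfy $\sum_j|u_j|^2\le K$. Let $\Psi\in C^3(\mathbb R^3)$ have all derivatives of orders zero to three bounded by $Ke^{K|\cdot|}$. For admissible $h=(h_j)$ and regular $\Sigma$, define

$$\xi_j=u_jh_j(z_j),\qquad\xi=\sum_{j\in T}\xi_j,\qquad J(h,\Sigma)=\mathbb E\Psi(\xi).$$

By Lemma 1(b), $\mathbb Ee^{B|\xi|}\le C_B$ for every $B$. No constant below depends on $|T|$.

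**Lemma 5.** *Let $\Sigma$ and $\Sigma'$ be regular, and put $\Xi=\Sigma'-\Sigma$.*

*(a) $|J(h,\Sigma')-J(h,\Sigma)|\le C\|\Xi\|_2$.*

*(b) There is a random matrix $M$, whose law does not depend on $\Sigma'$, with $\mathbb E\|M\|_F^2\le C$ and*

$$|J(h,\Sigma')-J(h,\Sigma)|\le C\{\mathbb E_M\langle\Xi,M\rangle^2\}^{1/2}\qquad\text{whenever }\|\Xi\|_F\le c.$$

*Proof.* Apply (A1) to the regular matrix $\Sigma+t\Xi$, $0\le t\le1$, and write $\mathbb E_t$ for the resulting expectation. The function $G(V)=\mathbb E\{\Psi(\xi)\mid V\}$ does not depend on $t$. As a Gaussian convolution, it is smooth, with derivatives of at most exponential growth. For $j\ne l$,

$$\partial_j\partial_lG(V)=\sigma^{-2}M_{jl}(V),\qquad M_{jl}(V):=\mathbb E\{\Psi(\xi)W_jW_l\mid V\}.$$

Put $M_{jj}=0$. Since $\Xi$ has zero diagonal, Gaussian interpolation gives

$$\frac d{dt}J(h,\Sigma+t\Xi)=\frac1{2\sigma^2}\mathbb E_t\langle\Xi,M(V)\rangle=\frac1{2\sigma^2}\sum_{j\ne l}\Xi_{jl}\,\mathbb E_t\{\Psi(\xi)W_jW_l\}. \tag{A5}$$

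(a) A function that does not involve $W_j$, or does not involve $W_l$, is orthogonal to $W_jW_l$. In the $(j,l)$ term we may therefore replace $\Psi(\xi)$ by

$$\Psi(\xi)-\Psi(\xi-\xi_j)-\Psi(\xi-\xi_l)+\Psi(\xi-\xi_j-\xi_l)=\int_0^1\!\!\int_0^1\xi_j^\top\nabla^2\Psi(\xi-a\xi_j-b\xi_l)\,\xi_l\,da\,db.$$

The bound on third derivatives and Hölder's inequality yield

$$\mathbb E_t\{\Psi(\xi)W_jW_l\}=\mathbb E_t\{(W_j\xi_j)^\top\nabla^2\Psi(\xi)(W_l\xi_l)\}+O\{|u_j||u_l|(|u_j|+|u_l|)\}.$$

Summed against $\Xi_{jl}$, the leading terms are at most

$$C\|\Xi\|_2\,\mathbb E_t\Big\{\|\nabla^2\Psi(\xi)\|_2\sum_jW_j^2|\xi_j|^2\Big\}\le C\|\Xi\|_2$$

in absolute value. The remainders sum to at most $C\sum_j|u_j|^2\sum_l|\Xi_{jl}||u_l|$. This is at most $C\|\Xi\|_2$, because each row of $\Xi$ has Euclidean norm at most $\|\Xi\|_2$. Integrate over $t$.

(b) Take $M=M(V)$ with $V$ distributed as at $t=0$. The products $W_jW_l$, $j<l$, are orthonormal, so Bessel's inequality gives $\mathbb E_0\|M\|_F^2\le2\mathbb E_0\Psi(\xi)^2\le C$. Put $A=\Sigma-\sigma^2I\succeq\sigma^2I$ and $B=tA^{-1/2}\Xi A^{-1/2}$. The likelihood ratio of the laws of $V$ at $t$ and at $0$ has second moment $\det(I-B^2)^{-1/2}$. For small $\|\Xi\|_F$, this is at most $\exp(\|B\|_F^2)\le C$. Apply the Cauchy–Schwarz inequality to the middle expression in (A5) and integrate. ∎

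**Lemma 6.** *Let $\Sigma$ be regular. Let $h$ and $\tilde h$ be admissible, with $\max_j\int|\tilde h_j-h_j|\varpi\le\delta$. Then*

$$|J(\tilde h,\Sigma)-J(h,\Sigma)|\le C(\delta+|T|\delta^2).$$

*Proof.* Put $\Delta_j=\tilde h_j(z_j)-h_j(z_j)$ and $\tilde\xi=\xi+\sum_ju_j\Delta_j$. Taylor's theorem gives

$$\Big|\Psi(\tilde\xi)-\Psi(\xi)-\nabla\Psi(\xi)^\top\sum_ju_j\Delta_j\Big|\le C\big(e^{K|\xi|}+e^{K|\tilde\xi|}\big)\sum_{j,l}|u_j||u_l||\Delta_j\Delta_l|.$$

By Lemma 1(c), a term with $j\ne l$ has expectation at most $C|u_j||u_l|\delta^2$. Since $\Delta_j^2\le2K(1+|z_j|)|\Delta_j|$, a diagonal term has expectation at most $C|u_j|^2\delta$. The remainder is thus $O(\delta+|T|\delta^2)$.

For the linear term, use (A1) and put $\bar\Delta_j=\mathbb E(\Delta_j\mid V)$, a centered function of $V_j$. Let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. A Gaussian integral gives

$$\|\phi_\sigma(t-V_j)\|_{L_2}\le C\exp\{-t^2/(4-2\sigma^2)\}\le C\varpi(t).$$

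Minkowski's inequality then gives $\|\bar\Delta_j\|_{L_2}\le C\delta$. The correlation matrix of $V$ has eigenvalues in $[1/(2K),2K]$. By Lemma 1(a) and the Cauchy–Schwarz inequality,

$$\Big|\mathbb E\Big\{\nabla\Psi(\xi)^\top\sum_ju_j\bar\Delta_j\Big\}\Big|\le C\delta.$$

Finally, $\Delta_j-\bar\Delta_j$ has mean zero given $V$ and $(W_l)_{l\ne j}$. These variables determine $\xi-\xi_j$, so

$$\begin{aligned}\big|\mathbb E\{\nabla\Psi(\xi)^\top u_j(\Delta_j-\bar\Delta_j)\}\big|&=\big|\mathbb E[\{\nabla\Psi(\xi)-\nabla\Psi(\xi-\xi_j)\}^\top u_j(\Delta_j-\bar\Delta_j)]\big|\\&\le C|u_j|^2\,\mathbb E\{e^{C|z_j|+K|\xi|}(|\Delta_j|+|\bar\Delta_j|)\}\le C|u_j|^2\delta.\end{aligned}$$

The last step uses Lemma 1(c) for $\Delta_j$ and the Cauchy–Schwarz inequality for $\bar\Delta_j$. Sum over $j$. ∎

### A.5 | Proof of Theorem 2

**Population contraction.** Let $H(\theta)=\mathbb E\{\bar x\bar x^\top\mu'(\bar x^\top\theta)\}$, with $\|\theta\|_2\le2K$. For unit $v$, Lemma 1 gives $v^\top H(\theta)v\le C$ and $\mathbb E(v^\top\bar x)^2\ge K^{-2}$. It also gives a constant $B$ such that

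$$\mathbb E[(v^\top\bar x)^2\mathbf 1\{|\bar x^\top\theta|>B\}]\le K^{-2}/2.$$

Hence $v^\top H(\theta)v\ge K^{-2}\min_{|t|\le B}\mu'(t)/2$. We can therefore fix $\tau>0$ and $q\in(0,1)$ such that, on the ball of radius $2K$,

$$\|\theta-\theta'-\tau\{g(\theta)-g(\theta')\}\|_2\le q\|\theta-\theta'\|_2. \tag{A6}$$

Set $q_1=(1+q)/2$, $\Lambda=4/(1-q)$ and $m=\lceil\Lambda^2+2\rceil s$. Write

$$\|w\|_{(m)}=\max_{|T|\le m}\|w_T\|_2,\qquad\mathcal B=\{\theta:\|\theta\|_2\le2K,\ \|\theta\|_0\le m\},\qquad D=\hat g-g.$$

**Lemma 7.** *If $\varepsilon\le c$, then with high probability $\hat g$ is defined on $\mathcal B$, and for all $\theta\in\mathcal B$,*

$$\|D(\theta)\|_{(m)}\le C\varepsilon,\qquad\|D(\theta)-D(\theta^*)\|_{(m)}\le C\varepsilon\|\theta-\theta^*\|_2. \tag{A7}$$

*If also $\varepsilon^2\le c\rho$, then for each fixed unit $v$ with $\|v\|_0\le s+2$, with high probability*

$$|v^\top D(\theta^*)|\le C\rho. \tag{A8}$$

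*Proof.* Let $h$ and $\hat h$ be the centered versions of $f$ and $\hat f$. By Theorem 1, $\|(\hat\Sigma-\Sigma)_{TT}\|_2\le C\varepsilon$ for all $|T|\le3m$. After enlarging $K$, all these submatrices are regular and $h,\hat h$ are admissible. Lemmas 2, 5(a) and 6 give, simultaneously for all such $T$ and all $(u_j)$ and $\Psi$ of Section A.4,

$$|J(\hat h,\hat\Sigma)-J(h,\hat\Sigma)|\le C(\delta_1+s\delta_1^2),\qquad|J(h,\hat\Sigma)-J(h,\Sigma)|\le C\varepsilon. \tag{A9}$$

For an $m$-sparse unit vector $v$, take

$$u_j=(v_j,0,\theta_j),\qquad\Psi(a)=(v_0+a_1)\mu(\theta_0+a_3).$$

Then $v^\top D(\theta)=J(\hat h,\hat\Sigma)-J(h,\Sigma)-v^\top(\hat\gamma-\gamma)$. Lemma 4 gives $\|\hat\gamma-\gamma\|_\infty\le C\delta_1$, and the first bound in (A7) follows.

For the second bound, differentiate $v^\top D$ along the segment from $\theta^*$ to $\theta$. At a point $\theta'$ of the segment, the derivative in its unit direction $w$ equals $J(\hat h,\hat\Sigma)-J(h,\Sigma)$ with

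$$u_j=(v_j,w_j,\theta_j'),\qquad\Psi(a)=(v_0+a_1)(w_0+a_2)\mu'(\theta_0'+a_3).$$

At most $3m$ indices are involved, so (A9) applies.

For (A8), use the first choice of $u_j$ and $\Psi$ at $\theta^*$, with $|T|\le2s+2$. Lemma 4 bounds the $\gamma$ term by $C\delta_1$. The first difference in (A9) is at most $C(\delta_1+\varepsilon^2)\le C\rho$. For Version G, the second difference is at most $Ck\delta_2$ by Theorem 1(b) and Lemma 5(a).

For Version U, the assumption $\varepsilon^2\le c\rho$ says that $s\delta_2\le c$. Thus $\|(\tilde\Sigma-\Sigma)_{TT}\|_F\le Cs\delta_2$ is small. By Lemmas 3 and 5(b), the second difference in (A9) is at most

$$C\{\mathbb E_M\langle L_{TT},M\rangle^2\}^{1/2}+Cs\delta_2^2,$$

where the law of $M$ does not depend on the data. Take $r$ to be a large multiple of $\log p$. Minkowski's inequality and (A3) bound the $L_r$ norm of the first term by $C\delta_2(\mathbb E\|M\|_F^2)^{1/2}\le C\delta_2$. This proves (A8). ∎

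We work on the event of Lemma 7. For $\theta\in\mathcal B$, the integrands in (4) have bounded variance under $\hat{\mathbb E}$. As long as the iterates remain in $\mathcal B$, the median of means therefore attains accuracy $1/n$ in every evaluation, with high probability. The resulting error has $\|\cdot\|_{(m)}$ norm at most $\sqrt m/n\le C\varepsilon^2$. Let $S=\{0\}\cup\operatorname{supp}(\beta^*)$.

**Part (b).** We show by induction that

$$\theta^t\in\mathcal B,\qquad\|\theta^t-\theta^*\|_2\le\Lambda\sqrt s\,\lambda_t.$$

This holds at $t=0$ because $\lambda_0\ge K$. Suppose that it holds at $t$. For large $C_0$, (A6) and (A7) give

$$\|u^t-\theta^*\|_{(m)}\le q\Lambda\sqrt s\,\lambda_t+C\varepsilon\le(q\Lambda+1)\sqrt s\,\lambda_t<\Lambda\sqrt s\,\lambda_t.$$

Let $I_t$ be the set of indices outside $S$ that survive thresholding. Each has $|u_j^t-\theta_j^*|>\lambda_t$. If there were $\lceil\Lambda^2s\rceil\le m$ of them, the last display would fail. Hence $|I_t|<\Lambda^2s$ and $|I_t\cup S|\le m$. Thresholding changes at most $s$ entries in $S$, each by at most $\lambda_t$, so

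$$\|w^t-\theta^*\|_2\le(q\Lambda+2)\sqrt s\,\lambda_t=q_1\Lambda\sqrt s\,\lambda_t\le\Lambda\sqrt s\,\lambda_{t+1}.$$

Projection preserves the support and does not increase this distance, which completes the induction. Since $\lambda\ge C_0\delta_1$, we have $\lambda_t=\lambda$ for all $t\ge t_0$, where $t_0\le C\log n$. Part (b) follows.

**Part (a).** Since $\rho\ge\varepsilon/\sqrt s$, the induction above still applies. Put $H=H(\theta^*)$. Define $\theta^\circ$, supported on $S$, and a residual $\zeta$ by

$$\theta_S^\circ=\theta_S^*-H_{SS}^{-1}D(\theta^*)_S,\qquad\zeta=D(\theta^*)+H(\theta^\circ-\theta^*).$$

Then $\zeta_S=0$. Each entry of $\theta^\circ-\theta^*$ and of $\zeta$ has the form $v^\top D(\theta^*)$, where $v$ is deterministic, $\|v\|_0\le s+2$ and $\|v\|_2\le C$. By (A7), (A8) and a union bound,

$$\|\theta^\circ-\theta^*\|_\infty+\|\zeta\|_\infty\le C\rho,\qquad\|\theta^\circ-\theta^*\|_2\le C\varepsilon. \tag{A10}$$

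In particular, $\|\theta^\circ\|_2\le2K$. Now decompose

$$\hat g(\theta^t)=\zeta+\{g(\theta^t)-g(\theta^\circ)\}+\{g(\theta^\circ)-H(\theta^\circ-\theta^*)\}+\{D(\theta^t)-D(\theta^*)\}.$$

By Taylor's theorem and Lemma 1(b), $\|g(\theta^\circ)-H(\theta^\circ-\theta^*)\|_2\le C\varepsilon^2$. Write $d_t=\|\theta^t-\theta^\circ\|_2$ and $\omega=(1-q)/4$. For small $c$, (A6), (A7) and (A10) give

$$u^t=\theta^\circ-\tau\zeta+R^t,\qquad\|R^t\|_{(m)}\le(q+C\varepsilon)d_t+C\varepsilon^2\le(1-3\omega)d_t+C\varepsilon^2.$$

Take $C_1=2/\omega$ and $C_0$ large. By (A10), $\tau\|\zeta\|_\infty\le\omega\lambda$. Moreover, for $j\in S\setminus\{0\}$, the entry $\theta_j^\circ$ has the sign of $\beta_j^*$ and $|\theta_j^\circ|\ge\lambda/\omega$. For $t\ge t_0$, there are three cases.

- If $j\in S$ is retained, then $w_j^t-\theta_j^\circ=R_j^t$.
- If $j\in S$ is set to zero, then $|R_j^t|\ge|\theta_j^\circ|-\lambda\ge(1-\omega)|\theta_j^\circ|$.
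- If $j\in I_t$, then $|R_j^t|\ge|w_j^t|-\omega\lambda\ge(1-\omega)|w_j^t|$.

All other entries of $w^t-\theta^\circ$ vanish, and $|I_t\cup S|\le m$. Therefore

$$d_{t+1}\le\|w^t-\theta^\circ\|_2\le\frac{\|R^t\|_{(m)}}{1-\omega}\le(1-2\omega)d_t+C\varepsilon^2.$$

We have $d_{t_0}\le4K$ and $\varepsilon^2\ge(\log p)/n$. For large $C_2$ and small $c$, the last step thus satisfies

$$\|\hat\theta-\theta^\circ\|_2\le\|w^t-\theta^\circ\|_2\le C\varepsilon^2\le Cc\rho<\lambda.$$

An index in $I_t$ would contribute more than $\lambda$ to this distance, so $I_t$ is empty. Each entry indexed by $S\setminus\{0\}$ keeps the sign of $\theta_j^\circ$. Projection multiplies $w^t$ by a positive number, so $\operatorname{sgn}(\hat\beta)=\operatorname{sgn}(\beta^*)$. The two norm bounds follow from (A10). ∎

### A.6 | Proof of Theorem 3

Let $\mathcal A$ be a modality and let $1\le m\le s$. The sparse Varshamov–Gilbert lemma (Massart, 2007, Lemma 4.10) gives a set $\mathcal W$ of binary vectors supported on $\mathcal A$ with the following properties. Each has exactly $m$ ones, their pairwise Hamming distances are at least $m/2$, and

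$$\log|\mathcal W|\ge cm\log(|\mathcal A|/m)\ge c\,a\,m\log p.$$

We index hypotheses by $w\in h\mathcal W$, with $h>0$ and $h\sqrt m\le1/2$. All have a centered Gaussian design and $\alpha^*=0$. Write $\eta=x^\top\beta^*$.

*First family.* Let $\mathcal A$ be a modality recorded on exactly $n_{\min}$ subjects. Take $m=s$, $\Sigma=I$ and $\beta^*=w$. For a subject lacking $\mathcal A$, the predictor $\eta\sim\mathcal N(0,mh^2)$ is independent of the recorded covariates. The law of that record does not depend on $w$.

*Second family.* Choose distinct modalities $\mathcal A$ and $\mathcal A'$ recorded together on exactly $N_{\min}$ subjects, and fix $l\in\mathcal A'$. For $1\le m\le\min(s,k)-1$, take

$$\beta^*=e_l+w,\qquad\Sigma_w=I-we_l^\top-e_lw^\top.$$

Hiding a change in the coefficients by a change in the covariance is a device from linear-model lower bounds (Wang et al., 2019; Risebrow & Berrett, 2026). The eigenvalues of $\Sigma_w$ lie in $[1/2,3/2]$. Each column of its inverse has at most $m+1\le k$ nonzero entries. Direct calculation gives

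$$\operatorname{Cov}(x,\eta)=(1-mh^2)e_l,\qquad\operatorname{Var}(\eta)=1-mh^2.$$

If a subject lacks $\mathcal A$ or $\mathcal A'$, the recorded covariates have identity covariance. Their joint normal law with $\eta$ is then free of $w$, and so is their joint law with $y$.

In both families, $\operatorname{Var}(\eta)\le1$. The first four conditional cumulants of $y$ are $\mu(\eta),\dots,\mu'''(\eta)$, so $\mathbb Ey^4$ is bounded. Both families therefore lie in $\mathcal P(s,k)$ for large $K$.

Consider one complete record under two hypotheses $w,w'$ from the same family. The Kullback–Leibler divergence of the designs is at most $C\|w-w'\|_2^2$. Given $x$, that of the responses is

$$b(\eta')-b(\eta)-b'(\eta)(\eta'-\eta)\le Ke^{K(|\eta|+|\eta'|)}(\eta'-\eta)^2,$$

whose expectation is also at most $C\|w-w'\|_2^2\le2Cmh^2$. Deleting coordinates cannot increase divergence. The divergence for the whole data set is thus at most $Cn_{\min}mh^2$ in the first family and $CN_{\min}mh^2$ in the second.

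Take $h=c\delta_1$ and $h=c\delta_2$, respectively. For small $c$, the assumption $\varepsilon_0\le1$ ensures $h\sqrt m\le1/2$. For large $p$, Fano's inequality shows that any procedure misidentifies $w$ with probability at least $1/2$ under some hypothesis.

The coefficient vectors in each family are separated by at least $h\sqrt{m/2}$. Taking $m=\min(s,k)-1$ in the second family, and using whichever family has the larger separation, proves (a). For (b), take $m=1$ in the second family. These hypotheses lie in $\mathcal P(2,2)$, have distinct supports, and have smallest nonzero coefficient $c\delta_2$. ∎
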